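# Reduced sublinear circuits and Demazure roots

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reduced sublinear circuits of a finite set $\mathcal A$ with respect to a polyhedron $X$ index the irredundant decomposition of the conditional SAGE cone. We ask when each of them is an affine circuit or has only two terms. Equivalently, we ask when the conditional SAGE cone is generated by the unconstrained SAGE cone and binomials.

Let $\mathcal A$ consist of the lattice points in the $d$-th dilate of an $n$-dimensional lattice polytope $P$. For smooth $P$ and $d\ge n$, we show that this happens exactly when the facet normals of $X$ are Demazure roots of $P$. For singular $P$, further normals can occur, and they are governed by the barycentric coordinates of one-point lattice simplices. We classify the sets $X$ with this property for all $d$ when $n\le 3$, and the half-spaces with this property in every dimension.

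## 1. Introduction

Let $\mathcal A\subset\mathbb R^n$ be finite, and let $X\subset\mathbb R^n$ be a closed convex set with non-empty interior and support function $\sigma_X$. For $\nu\in\mathbb R^{\mathcal A}$ write $\mathcal A\nu=\sum_\alpha\nu_\alpha\alpha$, and for $\beta\in\mathcal A$ set
$$N_\beta=\Big\{\nu\in\mathbb R^{\mathcal A}:\ \nu_\alpha\ge0\text{ for }\alpha\ne\beta,\ \sum_\alpha\nu_\alpha=0\Big\}.$$
Following Murray, Naumann and Theobald [12], a non-zero $\nu\in N_\beta$ is a *sublinear circuit*, or *$X$-circuit*, if

1. $\sigma_X(-\mathcal A\nu)$ is finite, and
2. $\nu$ is not a relative interior point of a two-dimensional cone in $N_\beta$ on which $\sigma_X(-\mathcal A\,\cdot)$ is linear.

These vectors describe the conditional SAGE cone $C_X(\mathcal A)$ of Murray, Chandrasekaran and Wierman [11]. This cone consists of the sums of signomials $\sum_\alpha c_\alpha\exp(\alpha^Tx)$ which are non-negative on $X$ and have at most one negative coefficient. For polyhedral $X$, the circuits needed to generate $C_X(\mathcal A)$ are precisely the *reduced* ones, see Section 2.

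We call an $X$-circuit $\nu$ *affine* if $\mathcal A\nu=\mathbf 0$, *binomial* if it has two non-zero entries, and *mixed* otherwise. Affine circuits ignore the constraints, and binomial circuits ignore the arithmetic-geometric inequality. Only the mixed ones combine the two.

Our starting point is an enumeration by Naumann and Theobald [13]. For the grid $\mathcal A=\{1,2,3\}^2$ and the square $X=[-1,1]^2$, they find 132 normalized circuits, 44 of which are mixed. Their list of the 24 reduced circuits contains no mixed one. This changes when the square is rotated by 45 degrees. Then
$$\begin{pmatrix}0&0&0\\0&0&1/2\\0&1/2&-1\end{pmatrix},\tag{1.1}$$
where position $(i,j)$ refers to the point $(i,j)$, is a reduced mixed circuit.

We say that the pair $(\mathcal A,X)$ *splits* if no reduced $X$-circuit of $\mathcal A$ is mixed, and we are guided by the following questions:

1. For which sets $X$ does splitting occur on the grid?
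2. What is the answer for the lattice points of other polytopes, such as the exponents of all polynomials of bounded degree?

For polyhedral $X$, splitting has two further meanings (Proposition 3.4). First, it says that every conditional SAGE certificate can be replaced, on the same support, by an unconstrained certificate in the sense of Chandrasekaran and Shah [4] and a sum of binomials. Second, it is an extension property. For example, when $X$ is the unit ball of a norm, it says that data on $\mathcal A$ with a convex extension and with a 1-Lipschitz extension (in the dual norm) always have an extension which is both. On convex domains this is a theorem of Cobzaş and Mustăţa [5].

The reduced circuits are known for $X=\mathbb R^n$ [7, 9], see also [10] for planar grids. They are also known for the half-line [12] and for the interval [13]. All these pairs split. The closest work in higher dimension is by Blekherman, Rincón, Sinn, Vinzant and Yu [2], whose description of tropicalized moment cones uses the inequalities of the $X$-circuits for a cone $X$. They note that convexity and monotonicity inequalities suffice in one instance [2, Example 1.3] and do not suffice in general [2, Example 4.3]. We are not aware of an earlier criterion which separates the two cases.

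### Contributions

Let $P\subset\mathbb R^n$ be an $n$-dimensional lattice polytope, $n\ge2$, and let $\mathcal A_d=dP\cap\mathbb Z^n$.

1. For smooth $P$ and any single $d\ge n$, we show that $(\mathcal A_d,X)$ splits if and only if $X$ is a polyhedron whose facet normals are Demazure roots of $P$. In this case we list all reduced circuits. The bound on $d$ is sharp. See Theorem 4.1.

2. Consequently, for $d\ge n$ the grid $\{0,\dots,d\}^n$ splits exactly for boxes, and the exponents of degree at most $d$ split exactly for alcoved polyhedra. This explains the numbers 24 and 72 of reduced circuits found in [13]. See Section 5.

3. For arbitrary $P$, we classify the sets $X$ which split for all $d$ when $n\le3$, and the half-spaces which do so for every $n$. The answer compares the indices of the ridges of $P$ with a threshold, which equals $2$, $3$ and $13$ for $n=2,3,4$ and grows doubly exponentially. For general $X$ and $n\ge4$, we obtain a necessary and a sufficient condition which differ only in the value of the threshold. See Theorem 6.1.

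4. For arbitrary $P$, splitting survives the addition of unconstrained variables if and only if the facet normals of $X$ are Demazure roots. See Corollary 6.2.

Section 2 provides the background, and Section 3 develops two criteria for reduced circuits. Section 4 treats smooth polytopes, and Section 5 specializes to the cube and the simplex. Section 6 deals with general lattice polytopes, and Section 7 states what remains open.

## 2. Preliminaries

We write $e^{(\alpha)}$ for the unit vectors of $\mathbb R^{\mathcal A}$ and $e_i$ for those of $\mathbb R^n$. For a non-negative vector $t$, let $|t|$ be the sum of its entries. The fractional part of a real number $c$ is $\{c\}$.

### 2.1. Reduced circuits and signomials

A vector $\lambda\in N_\beta$ is *normalized* if $\lambda_\beta=-1$, and we set $\lambda^+=\{\alpha:\lambda_\alpha>0\}$. If $\sigma_X(-\mathcal A\nu)$ is finite, the *extended form* of $\nu\in N_\beta$ is $\hat\nu=(\nu,\sigma_X(-\mathcal A\nu))$.

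Let $G_X$ be the convex cone generated by $(\mathbf 0,1)$ and the extended forms of the $X$-circuits. An $X$-circuit is *reduced* if its extended form spans an extreme ray of $G_X$. The sets of normalized circuits and of normalized reduced circuits are $\Lambda_X(\mathcal A)$ and $\Lambda^\star_X(\mathcal A)$.

We also use the cone $\widetilde G_X\supset G_X$ generated by $(\mathbf 0,1)$ and all extended forms of vectors in $\bigcup_\beta N_\beta$. It is pointed. Indeed, take $x_0\in\operatorname{int}X$ and $\varepsilon>0$ with $x_0+2\varepsilon\beta\in X$ for all $\beta\in\mathcal A$, and set $y_\alpha=x_0^T\alpha+\varepsilon\|\alpha\|^2$. Then every non-zero $\nu\in N_\beta$ satisfies
$$y^T\nu=(x_0+2\varepsilon\beta)^T\mathcal A\nu+\varepsilon\sum_\alpha\nu_\alpha\|\alpha-\beta\|^2>-\sigma_X(-\mathcal A\nu),$$
so the linear form $(y,1)$ is positive on all non-zero generators.

For normalized $\lambda\in N_\beta$, let $C_X(\mathcal A,\lambda)$ be the cone of signomials with $c_\alpha\ge0$ for $\alpha\neq\beta$ and
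$$\prod_{\alpha\in\lambda^+}(c_\alpha/\lambda_\alpha)^{\lambda_\alpha}\ge-c_\beta\exp(\sigma_X(-\mathcal A\lambda)).$$

**Proposition 2.1** ([12, Theorems 3.7 and 5.6]). *Let $X$ be a polyhedron.*

1. *The cone $\{\nu\in N_\beta:\sigma_X(-\mathcal A\nu)<\infty\}$ is subdivided by a polyhedral fan on whose cones $\sigma_X(-\mathcal A\,\cdot)$ is linear and whose rays are spanned by the $X$-circuits in $N_\beta$. In particular, $G_X=\widetilde G_X$ is polyhedral.*
2. *If $\Lambda_X(\mathcal A)\ne\emptyset$, then $C_X(\mathcal A)=\sum_{\lambda\in\Lambda_X^\star(\mathcal A)}C_X(\mathcal A,\lambda)$.*

If there is no $X$-circuit, then $C_X(\mathcal A)$ consists of the signomials with non-negative coefficients.

Call $y\in\mathbb R^{\mathcal A}$ *$X$-convex* if for each $\beta\in\mathcal A$ there is an $x\in X$ with
$$y_\alpha\ge y_\beta+x^T(\alpha-\beta)\quad\text{for all }\alpha\in\mathcal A.\tag{2.1}$$
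In other words, $y$ is the restriction of a maximum of affine functions with slopes in $X$.

**Lemma 2.2.** *Let $X$ be a polyhedron, and let $\Lambda$ be a finite set of normalized vectors $\lambda\in\bigcup_\beta N_\beta$ with $\sigma_X(-\mathcal A\lambda)<\infty$. The inequalities*
$$y^T\lambda+\sigma_X(-\mathcal A\lambda)\ge0,\qquad\lambda\in\Lambda,\tag{2.2}$$
*define the set of $X$-convex vectors if and only if $\Lambda^\star_X(\mathcal A)\subset\Lambda$.*

*Proof.* By Farkas' lemma, (2.1) has a solution in $X$ if and only if $y^T\nu+\sigma_X(-\mathcal A\nu)\ge0$ for all $\nu\in N_\beta$. So $y$ is $X$-convex if and only if $(y,1)$ is non-negative on $G_X$. The system (2.2) is feasible. By the affine Farkas lemma, it therefore defines the $X$-convex vectors if and only if $(\mathbf 0,1)$ and the $\hat\lambda$, $\lambda\in\Lambda$, generate $G_X$. A pointed polyhedral cone is generated by a set of its vectors exactly when that set meets every extreme ray. ∎

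A non-zero vector $u$ is a *regular normal* of $X$ if the outer normal cone at some point of $X$ equals $\mathbb R_+u$. For a polyhedron, these are the outer facet normals. The set $X$ is the intersection of the half-spaces $\{x:u^Tx\le\sigma_X(u)\}$ over its regular normals [15, Theorem 18.8]. Statements about normals are understood up to positive scaling.

### 2.2. Lattice polytopes and their roots

From now on, $P$ and $\mathcal A_d$ are as in the Introduction. Every facet $F$ of $P$ has a primitive inner normal $a_F\in\mathbb Z^n$. When $d$ is fixed, $h_F$ denotes the affine function with linear part $a_F$ which vanishes on $dF$. It is integral on $\mathbb Z^n$. The facet $F$ *blocks* a vector $u$ if $a_F^Tu<0$. Every non-zero vector is blocked by some facet.

A *ridge* is a face $F\cap G$ of dimension $n-2$. Its *index* is the greatest common divisor of the $2\times2$ minors of $(a_F,a_G)$. In a smooth polytope, all ridges have index one.

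**Definition 2.3.** Let $m\ge1$ be real. A non-zero $u\in\mathbb Z^n$ is an *$m$-root* of $P$ if $a_F^Tu\ge-1$ for all facets $F$, and every ridge between two facets blocking $u$ has index at least $m$. It is a *Demazure root* if it is a 1-root which is blocked by only one facet, denoted $F_u$.

Demazure roots describe the automorphisms of toric varieties [6] and are the *column vectors* of Bruns and Gubeladze [3]. All 1-roots are primitive. There are only finitely many of them, since $\{u:a_F^Tu\ge-1\text{ for all }F\}$ is bounded.

Suppose that $F$ and $G$ block a 1-root $u$ and meet in a ridge of index $m$. Computing the minors in a lattice basis which contains $u$ shows that $a_F-a_G$ is $m$ times a primitive vector. Since $h_F-h_G$ vanishes at a lattice point,
$$h_F-h_G=m\,p,\tag{2.3}$$
where $p$ is an affine function with $p(\mathbb Z^n)=\mathbb Z$ which is constant in the direction $u$.

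**Lemma 2.4.** *Let $u$ be a 1-root blocked by $G$, and let $\alpha\in\mathcal A_d$ satisfy $\alpha+u\notin\mathcal A_d$ and $h_G(\alpha)>0$. Then $G$ shares a ridge of index at most $h_G(\alpha)$ with another facet blocking $u$. In particular:*

1. *If $u$ is an $m$-root, then $h_G(\alpha)\ge m$.*
2. *If two facets block a 1-root, then two facets with a common ridge block it.*

*Proof.* Let $c=h_G(\alpha)\ge1$. The lattice point $\alpha'=\alpha+cu$ lies in the affine hull of $dG$, and by convexity it lies outside $dP$. Hence $h_{G'}(\alpha')<0$ for some facet $G'$ which shares a ridge with $G$. As $h_{G'}(\alpha)\ge0$, the facet $G'$ blocks $u$. If $m'$ is the index of the ridge, then (2.3) gives $h_{G'}(\alpha')\le-m'$. Thus $c=h_{G'}(\alpha)-h_{G'}(\alpha')\ge m'$.

For (2), let $F\ne G$ block $u$ and take for $\alpha$ a vertex of $dF$ outside $dG$. ∎

### 2.3. One-point simplices

A *one-point simplex* is a lattice simplex of positive dimension with exactly one lattice point besides its vertices, where this point lies in the relative interior. Let $1/\tau_l$ be the smallest barycentric coordinate of that point, over all one-point simplices of dimension at most $l$. Let $q_1=2$, $q_{l+1}=q_1\cdots q_l+1$ be the Sylvester sequence.

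**Proposition 2.5.**

1. *We have $\tau_1=2$, $\tau_2=3$, $\tau_3=13$ and $q_l\le\tau_l<q_{l+1}$.*
2. *A lattice simplex of dimension $l\ge3$ with exactly one interior lattice point has normalized volume at most $2(q_l-1)^2$.*

The value $\tau_2$ follows from Pick's formula. The value $\tau_3$ follows from Reznick's list [14, Section 4] of the possible coordinates, which are proportional to
$$(1,1,1,1),\ (1,1,1,2),\ (1,1,2,3),\ (1,2,3,5),\ (1,3,4,5),\ (2,3,5,7),\ (3,4,5,7).$$
The lower bound on $\tau_l$ comes from Kasprzyk's simplices [8, Lemma 3.7]. The upper bound and part (2) are due to Averkov, Krümpelmann and Nill [1, Theorems 2.1 and 2.2].

## 3. Reduced circuits and splitting

In this section, $\mathcal A$ is an arbitrary finite set. The first criterion produces reduced circuits inside a prescribed prism.

**Lemma 3.1.** *Let $u$ be a regular normal of $X$ or $u=\mathbf 0$. Let $\emptyset\neq S\subset\mathcal A$ and $W=\operatorname{conv}S+\mathbb R_+u$. If a non-zero $\nu\in N_\beta$ is supported in $W$ and $-\mathcal A\nu\in\mathbb R_+u$, then $\nu$ is a sum of reduced $X$-circuits $\nu^{(i)}$ which are supported in $W$ and satisfy $-\mathcal A\nu^{(i)}\in\mathbb R_+u$.*

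*Proof.* Choose $x_0\in X$ with normal cone $\mathbb R_+u$. The linear form $(\mu,t)\mapsto t+x_0^T\mathcal A\mu$ is non-negative on $\widetilde G_X$. The face $D$ on which it vanishes is
$$D=\sum_{\gamma\in\mathcal A}\{(\mu,-x_0^T\mathcal A\mu):\ \mu\in N_\gamma,\ -\mathcal A\mu\in\mathbb R_+u\}.\tag{3.1}$$
This is a pointed polyhedral cone. So $\hat\nu$ is a sum of vectors $\hat\nu^{(i)}$ which span extreme rays of $D$, and hence of $\widetilde G_X$. Each $\nu^{(i)}$ is an $X$-circuit, because a two-dimensional cone of linearity around it would decompose $\hat\nu^{(i)}$. It is reduced because $G_X\subset\widetilde G_X$.

Let $\rho$ be the Euclidean distance to $W$. This function is convex and does not increase in the direction $u$. Hence every normalized $\lambda\in N_\gamma$ with $-\mathcal A\lambda\in\mathbb R_+u$ satisfies
$$\rho(\gamma)^2\le\Big(\sum_{\alpha\in\lambda^+}\lambda_\alpha\rho(\alpha)\Big)^2\le\sum_{\alpha\in\lambda^+}\lambda_\alpha\rho(\alpha)^2,$$
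and equality throughout forces $\rho$ to be constant on $\operatorname{supp}\lambda$. Since $\sum_\alpha\nu_\alpha\rho(\alpha)^2=0$, equality holds for every $\nu^{(i)}$. So each $\nu^{(i)}$ is supported either in $W$ or in its complement. Those of the second kind sum to zero. By (3.1), so do their extended forms. As $D$ is pointed, there are none. ∎

For $u=\mathbf 0$, the face (3.1) is the same for all $X$ up to a linear isomorphism. Thus, for polyhedral $X$, the reduced affine $X$-circuits are the reduced $\mathbb R^n$-circuits. For cones, this is [13, Theorem 6.4].

**Corollary 3.2.** *Let $(\mathcal A,X)$ split, let $u$ be a regular normal, and let $S\subset\mathcal A$. If some $\beta\in\mathcal A$ has the form $z+su$ with $z\in\operatorname{conv}S$ and $s>0$, then $\operatorname{conv}S+\mathbb R_+u$ contains two distinct points of $\mathcal A$ on a line parallel to $u$.*

*Proof.* Write $z=\sum_{\alpha\in S}\mu_\alpha\alpha$ as a convex combination, and apply Lemma 3.1 to $\nu=\sum_\alpha\mu_\alpha e^{(\alpha)}-e^{(\beta)}$. Since $\mathcal A\nu\neq\mathbf 0$, one of the summands is not affine. It is therefore binomial. ∎

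The second criterion rules out circuits. Its proof adapts the perturbation used in [13, Theorem 6.2], with a cone of normals in place of a single ray.

**Lemma 3.3.** *Let $X$ be a polyhedron, and let $\lambda\in N_\beta$ be a normalized reduced circuit with $\lambda^+=\{\alpha_0,\dots,\alpha_k\}$. Suppose that*
$$w:=-\mathcal A\lambda=s_1u_1+\dots+s_ru_r,\qquad s_i>0,$$
*where $u_1,\dots,u_r$ are linearly independent facet normals lying in a common normal cone of $X$. Then*

1. *the vectors $\alpha_1-\alpha_0,\dots,\alpha_k-\alpha_0,u_1,\dots,u_r$ are linearly independent, and*
2. *the only points of $\mathcal A$ in $Q=\operatorname{conv}\lambda^++\operatorname{pos}\{u_1,\dots,u_r\}$ are those of $\operatorname{supp}\lambda$.*

Such a representation of $w$ always exists, by Carathéodory's theorem.

*Proof.* The function $\sigma_X$ is linear on $K=\operatorname{pos}\{u_1,\dots,u_r\}$, and $w\in\operatorname{relint}K$.

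If (1) fails, there is a non-zero $\kappa$ supported on $\lambda^+$ whose entries sum to zero and with $\mathcal A\kappa\in\operatorname{span}K$. For small $\varepsilon>0$, both vectors $\lambda\pm\varepsilon\kappa$ lie in $N_\beta$ and are mapped into $K$ by $-\mathcal A$. Then $\lambda$ is not a circuit.

If (2) fails, some $\gamma\in\mathcal A\setminus\operatorname{supp}\lambda$ is the sum of a convex combination $\sum_j\mu_j\alpha_j$ and a vector $v\in K$. Set $\lambda'=\sum_j\mu_je^{(\alpha_j)}-e^{(\gamma)}\in N_\gamma$, so that $-\mathcal A\lambda'=v$. For small $\varepsilon>0$, the vector $\lambda''=\lambda-\varepsilon\lambda'$ lies in $N_\beta$, and $-\mathcal A\lambda''=w-\varepsilon v\in K$. Hence $\hat\lambda=\varepsilon\hat\lambda'+\hat\lambda''$, and $\lambda$ is not reduced. ∎

We can now justify the two interpretations from the Introduction. If $\alpha\ne\beta$ and $\sigma_X(\beta-\alpha)<\infty$, the binomial
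$$b_{\alpha,\beta}(x)=\exp(\sigma_X(\beta-\alpha)+\alpha^Tx)-\exp(\beta^Tx)$$
is non-negative on $X$.

**Proposition 3.4.** *For a polyhedron $X$, the following are equivalent.*

1. *The pair $(\mathcal A,X)$ splits.*
2. *Every $\mathbb R^n$-convex vector $y$ with $y_\beta-y_\alpha\le\sigma_X(\beta-\alpha)$ for all $\alpha,\beta\in\mathcal A$ is $X$-convex.*
3. *$C_X(\mathcal A)=C_{\mathbb R^n}(\mathcal A)+\sum_{\alpha,\beta}\mathbb R_+b_{\alpha,\beta}$.*

*Proof.* The equivalence of (1) and (2) is Lemma 2.2, applied to the set $\Lambda$ of all normalized $\mathbb R^n$-circuits and all $e^{(\alpha)}-e^{(\beta)}$ with $\alpha\neq\beta$ and $\sigma_X(\beta-\alpha)<\infty$.

For affine $\lambda$ we have $C_X(\mathcal A,\lambda)\subset C_{\mathbb R^n}(\mathcal A)$. For $\lambda=e^{(\alpha)}-e^{(\beta)}$, the cone $C_X(\mathcal A,\lambda)$ is generated by $b_{\alpha,\beta}$ and the monomials. So (1) implies (3) by Proposition 2.1.

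Assume (3), let $y$ satisfy the hypothesis of (2), and consider the functional $\ell(f)=\sum_\alpha c_\alpha\exp(y_\alpha)$. Clearly $\ell(b_{\alpha,\beta})\ge0$. If $f$ is non-negative on $\mathbb R^n$ and only $c_\beta$ may be negative, then a solution $x\in\mathbb R^n$ of (2.1) gives
$$\ell(f)\ge\exp(y_\beta-\beta^Tx)f(x)\ge0.$$
Hence $\ell\ge0$ on $C_X(\mathcal A)$. Now let $\lambda\in\Lambda_X(\mathcal A)\cap N_\beta$ and $\sigma=\sigma_X(-\mathcal A\lambda)$. The signomial
$$f(x)=\sum_{\alpha\in\lambda^+}\lambda_\alpha\exp(\alpha^Tx-y_\alpha)-\exp\Big(\beta^Tx-\sigma-\sum_{\alpha\in\lambda^+}\lambda_\alpha y_\alpha\Big)$$
is non-negative on $X$ by the arithmetic-geometric inequality. Thus $0\le\ell(f)=1-\exp(-y^T\lambda-\sigma)$, and $y$ is $X$-convex by Lemma 2.2. ∎

## 4. Smooth polytopes and Demazure roots

**Theorem 4.1.** *Suppose that all ridges of $P$ have index one, and let $d\ge n$. The following are equivalent.*

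1. *The pair $(\mathcal A_d,X)$ splits.*
2. *The set $X$ is a polyhedron whose facet normals are Demazure roots of $P$.*

*For every lattice polytope $P$ and every $d\ge1$, condition (2) implies (1), and $\Lambda^\star_X(\mathcal A_d)$ then consists of $\Lambda^\star_{\mathbb R^n}(\mathcal A_d)$ and the vectors*
$$e^{(\beta-u)}-e^{(\beta)},\qquad u\text{ a facet normal of }X,\quad\beta\in\mathcal A_d\cap dF_u,\quad\beta-u\in\mathcal A_d.\tag{4.1}$$

So under (2), a signomial $f$ lies in $C_X(\mathcal A_d)$ if and only if
$$f-\sum_uM_u\cdot\big(\exp(\sigma_X(u))-\exp(u^Tx)\big)\in C_{\mathbb R^n}(\mathcal A_d)$$
for some signomials $M_u$ with non-negative coefficients and with the exponents $\beta-u$ from (4.1).

**Remark 4.2.** The bound $d\ge n$ cannot be lowered. Let $P=\operatorname{conv}\{\mathbf 0,e_1,\dots,e_n\}$ and $X=\{x:\mathbf 1^Tx\le0\}$. The vector $\mathbf 1$ is not a Demazure root. A non-affine circuit in $N_\beta$ requires all coordinates of $\beta$ to be positive, which is impossible for $d<n$. So $(\mathcal A_d,X)$ splits for these $d$.

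We begin with sufficiency, which does not need a lattice. For $u\neq\mathbf 0$, let $E_u$ be the set of those $\alpha\in\mathcal A$ for which the ray $\alpha+\mathbb R_+u$ contains no further point of $\mathcal A$.

**Proposition 4.3.** *Let $\mathcal A$ affinely span $\mathbb R^n$, and let $X$ be a polyhedron such that $E_u$ lies in a hyperplane for each facet normal $u$. Then $\Lambda^\star_X(\mathcal A)$ consists of $\Lambda^\star_{\mathbb R^n}(\mathcal A)$ and those $e^{(\alpha)}-e^{(\beta)}$, $\alpha\ne\beta$, for which $\mathcal A\cap(\alpha+\mathbb R_+u)=\{\alpha,\beta\}$ for some facet normal $u$.*

*Proof.* Let $\Lambda$ consist of $\Lambda_{\mathbb R^n}(\mathcal A)$ and all $e^{(\alpha)}-e^{(\alpha')}$ such that $\alpha'-\alpha$ is a positive multiple of a facet normal. Let $y$ satisfy (2.2), and fix $\beta\in\mathcal A$.

The solutions of (2.1) in $\mathbb R^n$ form a non-empty polyhedron without lines. At a vertex $x$ of it, (2.1) is tight at $n+1$ affinely independent points. Given a facet normal $u$, one of these points $\alpha$ lies outside $E_u$. So $\alpha'=\alpha+cu\in\mathcal A$ for some $c>0$, and
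$$c\,u^Tx\le y_{\alpha'}-y_\alpha\le c\,\sigma_X(u).$$
Hence $x\in X$, and $y$ is $X$-convex. Lemma 2.2 gives $\Lambda^\star_X(\mathcal A)\subset\Lambda$.

The affine members of $\Lambda$ were discussed after Lemma 3.1. A binomial member can be reduced only if its ray contains no third point, by Lemma 3.3(2). In that case it is reduced, by Lemma 3.1 with $S=\{\alpha\}$. ∎

For necessity, we use a standard fact about dilates.

**Lemma 4.4.** *Let $R$ be a lattice polytope of dimension $l\ge1$ with a facet $R'$, and let $d\ge l$. Then $\operatorname{relint}dR'$ contains a lattice point, and $dR$ contains a lattice point at lattice distance one from the affine hull of $dR'$.*

*Proof.* Take affinely independent vertices $v_1,\dots,v_l$ of $R'$ and a vertex $v_0$ of $R$ outside $R'$. The first point is $v_1+\dots+v_l+(d-l)v_1$.

For the second, take a lattice point in the affine hull of $R$ at lattice distance one from $R'$, on the side of $v_0$. Write it as an affine combination $\sum_ic_iv_i$, so that $0<c_0\le1$. Then $\gamma=c_0v_0+\sum_{i\ge1}\{c_i\}v_i$ is a lattice point. The sum $c$ of its coefficients is an integer smaller than $l+1$. The point $\gamma+(d-c)v_1$ is as required. ∎

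**Lemma 4.5.** *Let $P$ be arbitrary, let $d\ge n$, and suppose that $(\mathcal A_d,X)$ splits. Then $X$ is a polyhedron whose facet normals are 2-roots of $P$.*

*Proof.* Let $u$ be a regular normal, and let $F$ block $u$. By Lemma 4.4, there are lattice points $\beta\in\operatorname{relint}dF$ and $\alpha\in dP$ with $h_F(\alpha)=1$. Set $S=(\mathcal A_d\cap dF)\cup\{\alpha\}$. Near $\beta$, the pyramid $\operatorname{conv}S$ agrees with $\{h_F\ge0\}$, so it contains $\beta-su$ for small $s>0$.

By Corollary 3.2, the set $\operatorname{conv}S+\mathbb R_+u\subset\{h_F\le1\}$ contains points $\gamma,\gamma+cu\in\mathcal A_d$ with $c>0$. The values of $h_F$ at these points must be $1$ and $0$. So $cu$ is a lattice vector with $a_F^T(cu)=-1$. It is the primitive lattice vector on its ray and thus does not depend on $F$. After scaling, $u$ is a 1-root. As there are only finitely many 1-roots, $X$ is a polyhedron.

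Now suppose that $F$ and $G$ block $u$ and meet in a ridge $R$ of index one. By (2.3) and $\mathbb Z^n=\mathbb Zu\oplus(a_F^\perp\cap\mathbb Z^n)$, the restriction of $h_G$ to $dF$ is the lattice distance from $dR$. The same holds with $F$ and $G$ exchanged. Lemma 4.4 provides lattice points
$$\beta\in\operatorname{relint}dR,\qquad\alpha\in dF\text{ with }h_G(\alpha)=1,\qquad\alpha'\in dG\text{ with }h_F(\alpha')=1.$$
Set $S=(\mathcal A_d\cap dR)\cup\{\alpha,\alpha'\}$. Near $\beta$, the set $\operatorname{conv}S$ agrees with $\{h_F\ge0,\ h_G\ge0\}$, so it contains $\beta-su$ for small $s>0$. On the points of $\mathcal A_d$ in $\operatorname{conv}S+\mathbb R_+u$, the function $h_F+h_G$ takes only the values $0$ and $1$. But its values at two distinct lattice points on a line parallel to $u$ differ by at least 2. This contradicts Corollary 3.2. ∎

*Proof of Theorem 4.1.* If all ridges have index one, every 2-root is a Demazure root by Lemma 2.4(2). So (1) implies (2) by Lemma 4.5. For a Demazure root $u$ of any $P$, we have $E_u=\mathcal A_d\cap dF_u$, and the remaining statements follow from Proposition 4.3. ∎

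## 5. The cube and the simplex

The Demazure roots of $[0,1]^n$ are the vectors $\pm e_i$. Those of $\operatorname{conv}\{\mathbf 0,e_1,\dots,e_n\}$ are the vectors $\pm e_i$ and $e_i-e_j$ for $i\ne j$. Theorem 4.1 therefore answers the guiding questions in these two cases.

**Corollary 5.1.** *Let $d\ge n$.*

1. *The pair $(\{0,\dots,d\}^n,X)$ splits if and only if $X$ is a product of intervals.*
2. *The pair $(\{\alpha\in\mathbb Z^n_{\ge0}:|\alpha|\le d\},X)$ splits if and only if $X$ is an alcoved polyhedron, that is, if it is defined by inequalities of the forms $\pm x_i\le c$ and $x_i-x_j\le c$.*

**Example 5.2.** For $\mathcal A=\{1,\dots,k\}^n$ with $k\ge2$ and $X=[-1,1]^n$, the list (4.1) gives
$$|\Lambda^\star_X(\mathcal A)|=|\Lambda^\star_{\mathbb R^n}(\mathcal A)|+2nk^{n-1}.$$
The reduced $\mathbb R^n$-circuits are those whose convex hull contains no further point of $\mathcal A$ [7, 9]. Here they correspond to the one-point simplices in the grid. For $n=2$ we obtain:

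| $k$ | segments | triangles | binomial circuits | total |
|---|---|---|---|---|
| 3 | 8 | 4 | 12 | 24 |
| 4 | 24 | 32 | 16 | 72 |

These totals agree with [13, Example 6.8], where the second was obtained by computer.

For the rotated square, the facet normal $(1,1)^T$ is blocked by two edges of the grid. The circuit (1.1) is the one that the proof of Lemma 4.5 finds at their common corner.

Proposition 4.3 also covers boxes $X$ and products of unequally spaced finite sets with at least two elements each. This extends [13, Theorem 6.5] from one variable to any number of variables.

## 6. General lattice polytopes

For singular polytopes, a normal may be blocked by several facets, provided that the ridges between them have sufficiently large index.

**Theorem 6.1.** *Let $P\subset\mathbb R^n$ be any $n$-dimensional lattice polytope, $n\geq 2$.*

1. *If $(\mathcal A_d,X)$ splits for infinitely many $d$, then $X$ is a polyhedron whose facet normals are $\tau_{n-1}$-roots of $P$.*
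2. *Conversely, let $X$ be such a polyhedron. If $n\le3$ or if $X$ is a half-space, then $(\mathcal A_d,X)$ splits for all $d\ge1$.*
3. *If $X$ is a polyhedron whose facet normals are $2q_n^2$-roots of $P$, then $(\mathcal A_d,X)$ splits for all $d\ge1$.*

We first record some consequences and then turn to the proof.

**Corollary 6.2.** *Each of the following conditions is equivalent to $X$ being a polyhedron whose facet normals are Demazure roots of $P$.*

1. *Provided that all ridges of $P$ have index less than $\tau_{n-1}$: the pair $(\mathcal A_d,X)$ splits for all $d$.*
2. *For arbitrary $P$: the pair $(\mathcal A_d\times\{0,\dots,d\}^l,\ X\times\mathbb R^l)$ splits for all $d\ge1$ and $l\ge0$.*

*Proof.* Part (1) combines Theorem 6.1(1), Lemma 2.4(2) and Theorem 4.1. For (2), note that $(u,\mathbf 0)$ is a Demazure root of $P\times[0,1]^l$ exactly when $u$ is one of $P$. Every ridge of $P\times[0,1]^l$ has index one or the index of a ridge of $P$. Since $\tau_{n+l-1}\ge q_{n+l-1}$ is unbounded, part (1) applies for large $l$. ∎

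**Example 6.3.** Let $P=\operatorname{conv}\{(0,0),(-1,0),(1,-m)\}\times[0,1]^{n-2}$ with an integer $m\geq1$, and let $X=\{x:x_2\le0\}$. The normal $e_2$ is a 1-root blocked by two facets, which meet in a ridge of index $m$. Splitting for all $d$ is therefore equivalent to $m\ge2$ for $n=2$, to $m\ge3$ for $n=3$, and to $m\ge13$ for $n=4$.

**Example 6.4.** The Motzkin triangle $\operatorname{conv}\{(0,0),(2,1),(1,2)\}$ has the inner normals $(-1,2)$, $(2,-1)$ and $(-1,-1)$. The vectors $e_1$ and $e_2$ are 3-roots, though not Demazure roots. So every dilate splits for $X=-\mathbb R^2_+$. The case $d=1$ is [2, Example 1.3].

**Example 6.5.** The 1-roots of the cross polytope are the vectors $\pm e_i$, and they are 2-roots but not 3-roots. Hence all dilates split for $X=[-1,1]^2$ in the plane, whereas for $n\ge3$ only $X=\mathbb R^n$ has this property. For $n=3$ and $d=2$, Lemma 3.1 shows that
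$$\tfrac13\big(e^{(1,1,0)}+e^{(0,2,0)}+e^{(-1,0,1)}\big)-e^{(0,1,1)}$$
is a reduced mixed $[-1,1]^3$-circuit.

*Proof of Theorem 6.1(1).* By Lemma 4.5, $X$ is a polyhedron whose facet normals are 1-roots. Suppose that a facet normal $u$ is blocked by facets $F$ and $G$ which meet in a ridge of index $m<\tau_{n-1}$. We show that $(\mathcal A_d,X)$ does not split for large $d$.

Take a one-point simplex in $\mathbb Z^{n-1}$ with vertices $v_0,\dots,v_k$ and relative interior point $v=\sum_j\lambda_jv_j$, where $\lambda_0=1/\tau_{n-1}$. Choose a primitive integral linear form whose maximum on the simplex is attained only at $v_0$. Adding a constant gives an affine function $p'$ with $p'(v_0)=1$ and $p'\le0$ at $v_1,\dots,v_k,v$.

The function $p$ from (2.3) is defined on $\mathbb Z^n/\mathbb Zu$. Identify this lattice with $\mathbb Z^{n-1}$ by an affine isomorphism under which $p=p'$. Let $\alpha_j$ and $\beta$ be the lattice points above $v_j$ and $v$ on which $\min(h_F,h_G)=0$.

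We are free to translate this configuration by lattice vectors parallel to the ridge. As $d\to\infty$, the face $d(F\cap G)$ contains lattice points arbitrarily far from all other facet hyperplanes. So for large $d$ we may assume that the whole configuration lies in $\mathcal A_d$.

By (2.3), we have $h_F(\alpha_0)=m$, and $h_F$ vanishes at $\alpha_1,\dots,\alpha_k,\beta$. Therefore
$$\beta=\sum_j\lambda_j\alpha_j+m\lambda_0u,\qquad0<m\lambda_0<1.$$
A point of $\mathcal A_d$ in $\operatorname{conv}\{\alpha_0,\dots,\alpha_k\}+\mathbb R_+u$ lies above some $v_j$ or above $v$. In the first case it is $\alpha_j$, since $\alpha_j+u\notin dP$. In the second case it is $\beta$, since $\beta+u\notin dP$ and $m\lambda_0<1$. No two of these points lie on a line parallel to $u$, so the pair does not split by Corollary 3.2. ∎

For the converse, we bound the index in terms of a reduced mixed circuit.

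**Lemma 6.6.** *Let $X$ be a polyhedron whose facet normals are $m$-roots of $P$. Let $\lambda\in N_\beta$ be a normalized reduced mixed $X$-circuit of $\mathcal A_d$. Use the notation of Lemma 3.3, with the $u_i$ scaled to be roots, so that $k,r\ge1$ and $k+r\le n$.*

1. *If $r=1$, then $m<\tau_k$.*
2. *If $L$ is a positive integer and $L\lambda$ is integral, then $m\le L|s|$.*
3. *If $k=1$ and $r=2$, then $m\le2$.*
4. *If $r\ge2$, then $m<2q_n^2$.*

*Proof.* Write $\lambda_j=\lambda_{\alpha_j}$ and $z=\sum_j\lambda_j\alpha_j$, so that $\beta=z+w$. By Lemma 3.3(1), each point of $Q$ has a unique representation $\sum_j\mu_j\alpha_j+\sum_it_iu_i$ with $\mu,t\ge\mathbf 0$ and $|\mu|=1$. The point $\beta$ has the rational coordinates $\mu_j=\lambda_j\in(0,1)$ and $t=s$. We use two observations.

**(A)** *For $\gamma\in\operatorname{supp}\lambda$ and every $i$, we have $\gamma+u_i\notin\mathcal A_d$. Consequently, $h_F(\gamma)=0$ for some facet $F$ blocking $u_i$.* Indeed, $\gamma+u_i$ lies in $Q$, and its coordinates show that it is not in $\operatorname{supp}\lambda$. So Lemma 3.3(2) applies.

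**(B)** *If $\zeta\in\operatorname{conv}(\operatorname{supp}\lambda)$, $t\ge\mathbf 0$ and $|t|<1$, and if $\gamma=\zeta+\sum_it_iu_i$ is a lattice point, then $\gamma\in\operatorname{supp}\lambda$.* Indeed, $h_F(\gamma)\ge-|t|>-1$ for every facet $F$. By integrality, $\gamma\in\mathcal A_d\cap Q$.

*(1)* Project along $u_1$. The image of $\operatorname{conv}\lambda^+$ is a $k$-simplex, and the image of $\beta$ is in its relative interior. Every lattice point of this simplex lifts to a lattice point $\zeta+tu_1$ with $\zeta\in\operatorname{conv}\lambda^+$ and $0\le t<1$. By (B), the lift lies in $\operatorname{supp}\lambda$. So the image is a one-point simplex, and $s_1<1$.

By (A), there is a facet $G$ which blocks $u_1$ and has $h_G(\beta)=0$. Then $s_1=h_G(z)=\sum_j\lambda_jh_G(\alpha_j)$. Some $h_G(\alpha_j)$ is positive, and by (A) and Lemma 2.4(1) it is at least $m$. Thus $1>s_1\ge m/\tau_k$.

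*(2)* The vector $Lw=-\mathcal A(L\lambda)$ is integral, and $-a_G^T(Lw)\le L|s|$ for every facet $G$.

Suppose first that some facet $G$ blocks one of the $u_i$ and satisfies $h_G(\beta)=0<h_G(\alpha_j)$ for some $j$. By (A) and Lemma 2.4(1),
$$m\le h_G(\alpha_j)\le L\,h_G(z)=-a_G^T(Lw)\le L|s|.$$

Otherwise, let $d\Psi$ be the smallest face of $dP$ containing $\operatorname{supp}\lambda$. By (A) for $\gamma=\beta$, every $u_i$ is then blocked by a facet containing $\Psi$. The non-zero vector $w$ is parallel to $\Psi$. Hence there is a facet $G$ of $P$ such that $\Psi\cap G$ is a facet of $\Psi$ and $a_G^Tw<0$. This $G$ blocks some $u_i$.

Take a rational point $b\in\operatorname{relint}(\Psi\cap G)$. For a suitable large integer $d'$, the point $\alpha=d'b-Lw$ is a lattice point of $d'\Psi$. Therefore $\alpha+u_i\notin\mathcal A_{d'}$. In the dilate $d'P$ we have $h_G(\alpha)=-a_G^T(Lw)>0$, and Lemma 2.4(1) again gives $m\le L|s|$.

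*(3)* Assume $s_1\ge s_2$. We first show $s_1<1$. Otherwise $\zeta=\beta-w/s_1$ lies on the segment $[z,\beta]$. If $s_2=s_1$, then $\zeta=\beta-u_1-u_2$ is a lattice point. If $s_2<s_1$, then $\zeta+(s_2/s_1)u_2=\beta-u_1$ is one. In both cases (B) gives a point of $\operatorname{supp}\lambda$ other than $\beta$ with $\mu_j=\lambda_j$, which is impossible.

Let $L\ge2$ be the denominator of $\lambda_0$. For an integer $c$ not divisible by $L$, let $\gamma_c\in Q$ be the point with the coordinates
$$\mu_0=\{c\lambda_0\},\qquad\mu_1=1-\mu_0,\qquad t_i=\{cs_i\}.$$
It is a lattice point, since it differs from $c\beta$ by an integral combination of $\alpha_0,\alpha_1,u_1,u_2$.

We claim that $|t|\le1$ implies $\gamma_c=\beta$. As $\mu_0,\mu_1>0$, this follows from (B) when $|t|<1$. When $|t|=1$, all four coordinates are positive. For small $\varepsilon>0$ we may then write
$$\gamma_c=\Big(\sum_j(\mu_j-\varepsilon\lambda_j)\alpha_j+\varepsilon\beta\Big)+\sum_i(t_i-\varepsilon s_i)u_i,$$
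and (B) applies again. This proves the claim.

If $|s|\ge1$, the claim for $c=-1$ gives $\lambda_0=s_1=s_2=\frac12$, so $L|s|=2$. If $|s|<1$ and $L=2$, then $L|s|<2$. Finally, let $|s|<1$ and $L\ge3$. The values of $|t|$ for $c=2$ and $c=-2$ sum to at most 2, so $\beta$ equals $\gamma_2$ or $\gamma_{-2}$. The first is impossible because $\lambda_0\notin\mathbb Z$. Hence $3\lambda_0$, $3s_1$ and $3s_2$ are integers, which gives $L=3$ and $s_1=s_2=\frac13$.

In all cases $L|s|\le2$, and (2) yields $m\le2$.

*(4)* Consider
$$T=\operatorname{conv}\{\alpha_0,\dots,\alpha_k,\ \beta+u_1,\dots,\beta+u_r\}.$$
The $t$-coordinate vectors of the last $r$ points form the matrix $I+s\mathbf 1^T$, which is invertible. So $T$ is a lattice simplex of dimension $k+r\in\{3,\dots,n\}$. The identity
$$(1+|s|)\,\beta=\sum_j\lambda_j\alpha_j+\sum_is_i(\beta+u_i)$$
shows that $\beta\in\operatorname{relint}T$.

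Any point of $\operatorname{relint}T$ has the form $\big(\sum_j\mu_j\alpha_j+|t|\beta\big)+\sum_it_iu_i$ with $\mu,t>\mathbf 0$ and $|\mu|+|t|=1$. By (B), the point $\beta$ is the only lattice point of this form. So the normalized volume $V$ of $T$ is less than $2q_n^2$ by Proposition 2.5(2).

By Cramer's rule, $V$ is a common denominator of the barycentric coordinates of $\beta$. Hence the numbers $V\lambda_j/(1+|s|)$ are integers, and so is their sum $L=V/(1+|s|)$. Now (2) gives $m\le L|s|<V$. ∎

*Proof of Theorem 6.1(2) and (3).* Suppose that there is a reduced mixed circuit, and apply Lemma 6.6.

For (2), let $m=\tau_{n-1}$. The case $r=1$ is impossible, since it gives $m<\tau_k\le\tau_{n-1}$. If $X$ is a half-space or $n=2$, there is no other case. If $n=3$, the only other case is $k=1$, $r=2$, which gives $m\le2<\tau_2$.

For (3), let $m=2q_n^2$. The case $r=1$ is impossible since $\tau_{n-1}<q_n$, and the case $r\ge2$ contradicts Lemma 6.6(4). ∎

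## 7. Conclusion and outlook

We have determined when constraints and the arithmetic-geometric inequality do not interact in the reduced sublinear circuits of a dilated lattice polytope. For smooth polytopes, the admissible facet normals are the Demazure roots. For singular polytopes, the answer depends on the indices of the ridges and on one-point lattice simplices.

One case of the classification for all dilates remains undecided. It can arise only if $n\ge4$, the polyhedron $X$ is not a half-space, and some ridge between two facets blocking the same normal has index at least $\tau_{n-1}$ and less than $2q_n^2$. We do not know whether the necessary condition of Theorem 6.1(1) is sufficient there. A positive answer would mean that, on the dilates of a lattice polytope, splitting can always be tested one facet of $X$ at a time.
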